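# The optimal uniform certificate for additive-noise release of sparse Lipschitz queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Donhauser et al. release synthetic data by adding noise to linear measurements, and they attach a certificate that bounds the Wasserstein error of every $s$-dimensional marginal. Their framework leaves the measurements, the noise and a proxy loss free. We determine how small the worst-case certificate can be over all these choices. Fix $s\ge2$ and a confidence level in $[3/4,1)$. For large dimension $d$, $\epsilon\le1$ and $d^s\le n\epsilon\le e^d$, the optimum under pure differential privacy is of order
$$d^{\frac{s+1}{2s}}\Big(\frac{\sqrt{\log(n\epsilon)}}{n\epsilon}\Big)^{1/s}.$$
The factor $d$ in their rate can therefore be reduced, but within the framework it cannot reach the factor $d^{1/s}$ of their lower bound. Our lower bound covers every certificate derived from a confidence region for additive noise. An example with $s=2$ shows that such certificates can require polynomially more data than accuracy does.

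## 1 Introduction

A user of private synthetic data cannot compare it with the original records, so it helps if the release comes with a bound on its own error. Both the data and the bound must be private in the following sense.

**Definition 1** [DMNS06, DR14]. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in E)+\delta$ for every event $E$ and all data sets $D,D'$ that differ in one record. The case $\delta=0$ is called pure DP.

Donhauser, Lokna, Sanyal, Boedihardjo, Hönig and Yang [DLS+23] study this task for $n$ records in $[0,1]^d$ with the $\ell_\infty$-metric. Their utility loss is
$$\mathcal U(\mu,\nu)=\max_{S\subset[d],\,|S|=s}W_1(\mu^S,\nu^S),$$
where $\mu^S$ is the marginal on the coordinates in $S$. It equals the largest error on a $1$-Lipschitz query that depends on $s$ coordinates.

They propose a general framework that returns a private measure together with an upper bound on its loss, called a *certificate*. One instance of the framework has expected loss of order at most $d\,(\log^2(n\epsilon)/n\epsilon)^{1/s}$. They also give a lower bound of order $(d/n\epsilon)^{1/s}$ for all pure DP algorithms, and they ask for the right dependence on $d$. The framework admits any query operator, any noise distribution and proxy losses that need not be convex. We therefore ask:

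> *How small can the certificate be made by choosing these three ingredients optimally?*

Section 4 answers this up to constants depending on $s$, in the range stated in the abstract. The optimal power of $d$ under pure DP is $(s+1)/(2s)$. For two-dimensional marginals this gives $d^{3/4}$, strictly between the factors $d$ and $d^{1/2}$ of [DLS+23]. We also treat approximate DP with $\delta\le n^{-2}$. The instance attaining the rate is described in Section 3.

Our main contribution is the lower bound. It uses one property of the certificate, which we call *uniformity* (Section 2): a single event about the noise makes it valid for all data sets at once. This raises a second question:

> *Does a uniform certificate cost more than accuracy alone?*

Section 5 shows that it can. For $s=2$, $\epsilon=1$ and $n=\lceil d^a\rceil$ with $10/7<a\le3/2$, we construct a pure DP additive-noise mechanism whose loss tends to zero. At these sample sizes, every uniform certificate for a pure DP additive-noise mechanism is bounded away from zero in the worst case.

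### 1.1 Notation

We write $T=[0,1]^d$ and let $\mu_D$ be the empirical measure of $D\in T^n$. The grid $T_{k,d}=\{\frac1{2k},\frac3{2k},\dots,\frac{2k-1}{2k}\}^d$ is identified with $[k]^d$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $s$, unless stated otherwise. We write $\operatorname{avg}$ for a uniform average over a finite set, $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|_F$ for the Frobenius norm. All sets and maps are assumed measurable.

## 2 Additive mechanisms and uniform certificates

An *additive mechanism* releases
$$y=\mathbb T\mu_D+\eta\in\mathbb R^m .$$
Here $\mathbb T\mu=\int\phi\,d\mu$ for some $\phi:T\to\mathbb R^m$, and the law of $\eta$ does not depend on $D$. A decoder then turns $y$ into a probability measure $\hat\mu(y)$. We call the mechanism $(\epsilon,\delta)$-DP if $y$ is. There is no restriction on $m$, $\phi$, the noise law or the decoder.

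**Definition 2.** A function $\mathcal B:\mathbb R^m\to\mathbb R$ is a *uniform certificate* at level $\beta$ if there is a set $A\subset\mathbb R^m$ with $\mathbb P(\eta\in A)\ge1-\beta$ such that
$$\mathcal U(\mu_D,\hat\mu(y))\le\mathcal B(y)\qquad\text{for all }D\text{ and }y\text{ with }y-\mathbb T\mu_D\in A.\tag{1}$$

All these objects may depend on a public random seed. In that case, privacy and (1) must hold for every seed, and probabilities include the seed.

**The framework of [DLS+23].** An instance consists of $\mathbb T$, a right inverse $\mathbb T^{-1}$ on its image, a noise law and a proxy loss $\mathcal G$. The proxy loss is jointly translation invariant, satisfies the triangle inequality, and obeys $\mathcal U(\mathbb T^{-1}v,\mathbb T^{-1}v')\le\mathcal G(v,v')$ on the image of $\mathbb T$.

Let $\omega=\sup_\mu\mathcal U(\mu,\mathbb T^{-1}\mathbb T\mu)$ be the discretization error, and let $q$ be the $(1-\beta)$-quantile of $\mathcal G(0,\eta)$. The algorithm minimizes
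$$\omega+q+\mathcal G(y,\mathbb T\mu)+\mathcal U(\mathbb T^{-1}\mathbb T\mu,\mu)\tag{2}$$
over $\mu$. It returns a minimizer $\hat\mu(y)$ and the minimum value $\mathcal B(y)$.

**Lemma 1.** *In every instance, $\mathcal B$ is a uniform certificate at level $\beta$. If $\mathcal G$ is symmetric, then also*
$$\omega+q\le\mathcal B(y)\le\omega+q+\mathcal G(0,\eta),\qquad \mathcal U(\mu_D,\hat\mu(y))\le\omega+2\mathcal G(0,\eta).$$

**Proof.** As in [DLS+23, Lemma 1], the triangle inequality gives, for all $D$, $y$ and $\mu$,
$$\mathcal U(\mu_D,\mu)\le\omega+\mathcal G(0,y-\mathbb T\mu_D)+\mathcal G(y,\mathbb T\mu)+\mathcal U(\mathbb T^{-1}\mathbb T\mu,\mu).$$
Thus (1) holds with $A=\{v:\mathcal G(0,v)\le q\}$. A symmetric $\mathcal G$ is nonnegative by the triangle inequality. At $\mu=\mathbb T^{-1}\mathbb T\mu_D$, the last two terms of (2) sum to $\mathcal G(0,\eta)$. Their minimum therefore lies in $[0,\mathcal G(0,\eta)]$, which gives the remaining claims. ∎

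## 3 An improved instantiation for the sparse Wasserstein loss

Fix a resolution $k=2^J$.

**Query operator.** As in [HVZ23], we use a hierarchy of partitions. Let $\mu^{S,j}\in\mathbb R^{2^{js}}$ list the masses that $\mu^S$ gives to the dyadic cubes of side $2^{-j}$. Set
$$\mathbb T\mu=\big(2^{(j-J)/2}\mu^{S,j}\big)_{|S|=s,\ 1\le j\le J},$$
and let $\mathbb T^{-1}$ return measures supported on $T_{k,d}$.

**Proxy utility loss.** We take
$$\mathcal G(v,v')=\max_{|S|=s}\sum_{j=1}^J2^{-j}\,2^{(J-j)/2}\,\|v^{S,j}-v'^{S,j}\|_1 .$$

**Noise vector.** The instance in [DLS+23] uses Laplace noise, whose scale grows linearly in the number of marginals. We use Gaussian noise when $\delta$ is large enough. Otherwise we use the following substitute, constructed in Appendix B.

**Lemma 2.** *Let $U\subset\mathbb R^m$ be a nonempty finite symmetric set of vectors of norm at most $\Delta$, let $\beta'\in(0,1)$, and put $\sigma=\Delta\sqrt{2\log(|U|/\beta')}/\epsilon$. There is a density $f$ within total variation distance $\beta'$ of $N(0,\sigma^2I)$ such that $f(y+u)\le e^\epsilon f(y)$ for all $y\in\mathbb R^m$ and $u\in\operatorname{conv}U$.*

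## 4 Optimal rates for the certificate

Throughout this section we assume
$$s\ge2,\qquad d\ge d_0(s),\qquad0<\epsilon\le1,\qquad0\le\delta\le n^{-2},\qquad d\le n\epsilon\le e^d,\tag{3}$$
where $d_0(s)$ is a sufficiently large constant. With $\log(1/0)=\infty$, define
$$L=\log\Big(2+\frac{n\epsilon}{d^{(s+1)/2}}\Big),\qquad\Lambda=\min\{dL,\log(1/\delta)\},\qquad r=\min\Big\{1,\ \sqrt d\,\Big(\frac{\sqrt\Lambda}{n\epsilon}\Big)^{1/s}\Big\}.$$

**Theorem 1.** *There is $c=c(s)>0$ such that the following holds under (3). For every $(\epsilon,\delta)$-DP additive mechanism and every uniform certificate $\mathcal B$ at a level $\beta\le1/4$, some data set $D\in T^n$ satisfies*
$$\mathbb P\big(\mathcal B(\mathbb T\mu_D+\eta)>c\,r\big)\ge\tfrac12 .$$

**Theorem 2.** *Assume (3), $e^{-d}\le\beta\le1/4$ and $r\log(d/\beta)\le1$. For suitable $k\asymp1/r$ and a suitable noise scale, the instance of Section 3 is $(\epsilon,\delta)$-DP. On every data set, its certificate is $\lesssim r$ with probability at least $1-\beta$, and its expected loss is $\lesssim r$.*

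The proofs are in Appendices A and B. If $\delta=0$ and $n\epsilon\ge d^s$, then $L\asymp\log(n\epsilon)$ and
$$r\asymp d^{\frac{s+1}{2s}}\Big(\frac{\sqrt{\log(n\epsilon)}}{n\epsilon}\Big)^{1/s}.$$
The extra conditions of Theorem 2 then hold for fixed $\beta$ and large $d$, so the bounds match.

Both proxy losses used in [DLS+23] are symmetric. For such losses, the lower bound holds even on the most favourable data.

**Corollary 1.** *Under (3), consider any $(\epsilon,\delta)$-DP instance of (2) with a fixed query operator, a symmetric proxy loss and $\beta\le1/4$. Its certificate exceeds $cr/2$ on every data set and for every value of the noise.*

**Proof.** On the data set from Theorem 1, the events $\mathcal B>cr$ and $\mathcal G(0,\eta)\le q$ intersect. Lemma 1 gives $\omega+2q>cr$, and it also gives $\mathcal B\ge\omega+q$ on every input. ∎

**Proof sketch for Theorem 1.** We build a data set from random grid points, each repeated about $\Lambda/\epsilon$ times. We insert the points one at a time and keep the noise fixed. At each step, we collect the error vectors of all data sets that are consistent with the current measurement and the region $A$. These sets increase with time, and a small certificate forces the last one to be small.

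Increasing sets have a centre, a variant of the Steiner point, that moves slowly on average. This yields an estimate of the marginal counts which, at a typical step, increases by about one in the cells of the new point and barely changes elsewhere. Its existing error may be large and highly structured, but it is independent of the new point. A test based on repeated clipping and averaging then recognizes the new point with false positive probability $e^{-\Omega(\Lambda)}$, contradicting group privacy.

### 4.1 Further discussion

**Comparison with unrestricted algorithms.** Theorem 1 does not extend to all private algorithms. Fitzsimons [Fit26, Theorem 1.1] answers $Q$ queries with values in $[-1,1]$ on a universe of size $X$, under pure DP, with expected maximum error $O(\sqrt{\log(2X)\log(2Q)/n\epsilon})$.

Apply this with budget $\epsilon/J$ to the at most $d^s2^{2^{js}}$ sign queries on the vectors $\mu^{S,j}$, separately for each $j\le J$. Then choose a measure that minimizes the sum over $j$ of $2^{-j}$ times its largest deviation from the answers. Its expected loss is
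$$\lesssim\frac1k+J^2k^{s/2-1}\sqrt{\frac{d\log d}{n\epsilon}}.$$
For $k\asymp(n\epsilon/d)^{1/s}$, this is $(d/n\epsilon)^{1/s}$ up to logarithms. The loss has sensitivity $1/n$, so one further Laplace query certifies it.

Thus, for pure DP and $n\epsilon\ge d^s$ polynomial in $d$, the factors multiplying $(n\epsilon)^{-1/s}$ are as follows, up to logarithms.

| Method | Factor |
|---|---|
| Upper bound of [DLS+23] | $d$ |
| Best uniform certificate with additive noise (Theorems 1 and 2) | $d^{(s+1)/(2s)}$ |
| Unrestricted algorithms ([Fit26] and the lower bound of [DLS+23]) | $d^{1/s}$ |

**Run-time complexity.** Theorem 1 makes no computational assumption. Theorem 2 makes no claim of efficiency: the minimization in (2) has $k^d$ variables, as in [DLS+23], and the pure DP noise is defined by exponentially many constraints.

## 5 An accurate mechanism with no small uniform certificate

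**Theorem 3.** *Let $s=2$, $\epsilon=1$, $\delta=0$ and $n=\lceil d^a\rceil$, with fixed $a\in(10/7,3/2]$. For all large $d$, there is a $1$-DP additive mechanism with a public seed whose expected loss on every data set is*
$$O\big(d^{-(a-10/7)/14}\big).$$

For these parameters $r\asymp1$. By Theorem 1, every uniform certificate at level $1/4$ for this mechanism, or any other $1$-DP additive mechanism, is at least an absolute constant with probability $1/2$ on some data set. Hence uniformity cannot be dropped from Theorem 1, and that theorem does not follow from a lower bound on the accuracy of additive mechanisms.

The construction, given in Appendix C, projects each record to a random subspace before forming pairwise products. This reduces the entropy of a record and hence the noise needed for pure DP. The projection works for each fixed data set with high probability, but it need not work for all data sets at once.

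## 6 Related work

Private release in the full Wasserstein distance was studied in [BSV22, HVZ23], and the sparse loss and the certificate (2) come from [DLS+23]. Later work considers smooth queries [DHZ26] and data of low intrinsic dimension [He26].

The closest lower bounds are of two kinds. Packing arguments [HT10] show that the optimal root mean squared error for Boolean $s$-way marginals under pure DP has the form $\min\{d^{(s+1)/2}/n\epsilon,\sqrt{d/n\epsilon}\}$ [Nik23]. There, $d^{(s+1)/2}$ matters only at very high accuracy. In our setting the finest histograms are needed only to constant total variation error, and unrestricted algorithms do better.

Cheu and Ullman [CU21] prove that pan-private algorithms need order $d^{s/2}$ records to estimate $s$-sparse parities. Additive mechanisms are pan-private, and our insertion of one point at a time resembles their hybrid argument. For uniform certificates we obtain the additional factor $\sqrt\Lambda$ in the sample size, which is at least of order $\sqrt d$ under pure DP.

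Several of our tools are borrowed. The movement bound for Steiner points comes from the chasing of nested convex bodies [BKL+20]. Repeating records to exploit group privacy is standard [HT10, SU16], and using some attributes to decode the others appears in [KRSU10].

Lemma 2 applies a Lipschitz envelope, an idea used for privacy in [BCSZ18, Fit26], to the Gaussian density. The noise level it achieves is known for $K$-norm mechanisms [HT10, Nik23]. Theorem 3 combines the projection mechanism [NTZ13] with sketching of a residual, in the spirit of [CCF02]. Its separation is analogous to that between "for all" and "for each" guarantees in compressed sensing [CDD09].

## 7 Conclusion and future work

For fixed $s\ge2$, large $d$ and $d^s\le n\epsilon\le e^d$, the best pure DP certificate in the framework of [DLS+23] has dimension factor $d^{(s+1)/(2s)}$. Any further improvement must give up additive data-independent noise or uniform validity.

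**Future work.** We do not determine the optimal loss of additive mechanisms when no uniform certificate is required, and we do not claim that the exponent $10/7$ is optimal. The cases $s=1$ and $n\epsilon>e^d$ are also outside our results.

## References

- [BCSZ18] C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. Preprint, 2018.
- [BKL+20] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. SODA 2020.
- [BSV22] M. Boedihardjo, T. Strohmer, R. Vershynin. Private measures, random walks, and synthetic data. Preprint, 2022.
- [CCF02] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.
- [CDD09] A. Cohen, W. Dahmen, R. DeVore. Compressed sensing and best $k$-term approximation. J. Amer. Math. Soc., 2009.
- [CU21] A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC 2021.
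- [DHZ26] R. Ding, Y. He, Y. Zhu. Minimax optimal differentially private synthetic data for smooth queries. arXiv:2602.01607.
- [DLS+23] K. Donhauser, J. Lokna, A. Sanyal, M. Boedihardjo, R. Hönig, F. Yang. Certified private data release for sparse Lipschitz functions. arXiv:2302.09680.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- [Fit26] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.
- [He26] Y. He. Intrinsic-dimensional Wasserstein guarantees for private synthetic measures. arXiv:2609.17624.
- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- [HVZ23] Y. He, R. Vershynin, Y. Zhu. Algorithmically effective differentially private synthetic data. COLT 2023.
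- [KRSU10] S. Kasiviswanathan, M. Rudelson, A. Smith, J. Ullman. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. STOC 2010.
- [Nik23] A. Nikolov. Private query release via the Johnson–Lindenstrauss transform. SODA 2023.
- [NTZ13] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC 2013.
- [SU16] T. Steinke, J. Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality, 2016.

## A Proof of Theorem 1

### A.1 A slowly moving centre for nested sets

Let $K\subset\mathbb R^N$ be finite and nonempty, and let $f$ be uniform on $\{\pm1\}^N$. Define
$$h_K(f)=\max_{v\in K}\langle f,v\rangle,\qquad\operatorname{wd}(K)=\mathbb E\,h_K(f),\qquad\operatorname{st}(K)=\mathbb E[f\,h_K(f)].$$
We also set $\operatorname{st}(\emptyset)=0$.

**Lemma 3.** *For finite nonempty $K\subset K'$ and $v\in\mathbb R^N$:*

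1. $\operatorname{st}(K+v)=\operatorname{st}(K)+v$;
2. $\|\operatorname{st}(K)\|_1\le2\max_{u\in K}\|u\|_1$;
3. $\|\operatorname{st}(K')-\operatorname{st}(K)\|_\infty\le\operatorname{wd}(K')-\operatorname{wd}(K)$.

**Proof.** The first claim follows from $\mathbb E[f\langle f,v\rangle]=v$. The third follows from $h_{K'}\ge h_K$ and $|f_i|=1$.

For the second, let $u(f)$ attain $h_K(f)$, and let $f^{(i)}$ be $f$ with coordinate $i$ flipped. The variable $h_K(f)-h_K(f^{(i)})$ is symmetrically distributed and is at most $2|u(f)_i|$. Hence
$$|\operatorname{st}(K)_i|=\tfrac12\big|\mathbb E\,f_i\big(h_K(f)-h_K(f^{(i)})\big)\big|\le\mathbb E\big(h_K(f)-h_K(f^{(i)})\big)_+\le2\,\mathbb E|u(f)_i|.$$
Sum over $i$. ∎

### A.2 Recognizing a point in an unknown background

Let $p=\lfloor d/s\rfloor$, and fix disjoint sets $I_1,\dots,I_s\subset[d]$ of size $p$. An *array of order $j$* is a family $u=(u_S)$ of functions $u_S:[k]^j\to\mathbb R$, indexed by $S\in I_1\times\dots\times I_j$. Put
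$$\|u\|_*=\operatorname{avg}_S\|u_S\|_\infty .$$
For $x\in[k]^d$, let $\mathbf 1^x$ be the array whose $S$-component is the indicator of the cell $x_S$. Its order will be clear from context.

**Lemma 4.** *There is $\gamma=\gamma(s)\in(0,1)$ with the following property. Suppose that*
$$\gamma^2p\ge1,\qquad1/p\le\lambda\le\gamma p/4,\qquad e^\lambda\le\gamma k,\tag{4}$$
*and put $\sigma_j=(\gamma\sqrt p)^{j-2}\sqrt{\gamma p/\lambda}$ for $2\le j\le s$. Then there is a function $\Psi(W,x)\ge0$ of an order-$s$ array $W$ and a point $x\in[k]^d$ such that:*

*(a) $\operatorname{avg}_x\Psi(W,x)=1$ for every $W$.*

*(b) Let $z$ be any order-$s$ array with $\|z_S\|_1\le\gamma\sigma_sk^s$ for all $S$. For at least $9/10$ of the points $x$,*
$$\Psi(W,x)\ge e^{\lambda p/2}\quad\text{for every }W\text{ with }\|W-z-\mathbf 1^x\|_*\le\gamma .$$

**Proof.** By (4), every $\sigma_j$ is at least $2$, and $1/k\le\gamma$.

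*The test.* Write $[\cdot]_j$ for entrywise clipping to $[-\sigma_j,\sigma_j]$. Given $x$, define a linear map from arrays of order $j$ to arrays of order $j-1$ by
$$(M_ju)_S(\mathbf c)=\operatorname{avg}_{a\in I_j}\Big(u_{S,a}(\mathbf c,x_a)-\operatorname{avg}_{b\in[k]}u_{S,a}(\mathbf c,b)\Big).$$
It satisfies $\|M_ju\|_*\le2\|u\|_*$ and $M_j\mathbf 1^x=(1-1/k)\mathbf 1^x$. Set $W^s=W$ and $W^{j-1}=M_j[W^j]_j$ for $j=s,\dots,2$, and define
$$\Psi(W,x)=\prod_{a\in I_1}\frac{\exp(\lambda W^1_a(x_a))}{\operatorname{avg}_b\exp(\lambda W^1_a(b))}.$$
For fixed $W$, the array $W^1$ does not depend on the coordinates of $x$ in $I_1$. Averaging over those coordinates proves (a).

*The background.* Let $x$ be uniform, and define $z^j$ from $z$ by the same recursion. Then $z^j$ depends only on the coordinates in $I_{j+1},\dots,I_s$. Conditionally on these, each entry of $z^{j-1}$ is an average of $p$ independent centred variables, each lying in an interval of length $2\sigma_j$. By Hoeffding's lemma, every entry $\xi$ of $z^{j-1}$ satisfies
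$$\mathbb E\xi=0,\qquad\mathbb E\xi^2\le\sigma_j^2/p,\qquad\mathbb Ee^{\lambda\xi}\le e^{\lambda^2\sigma_j^2/(2p)}.\tag{5}$$

Let $\pi_j$ be the fraction of $S\in I_1\times\dots\times I_j$ with $|z^j_S(x_S)|>\sigma_j/2$. Since $x_S$ is independent of $z^j$, Markov's inequality gives
$$\mathbb E\pi_s\le2\gamma,\qquad\mathbb E\pi_j\le\frac{4\sigma_{j+1}^2}{p\sigma_j^2}=4\gamma^2\quad(2\le j<s).$$

*The signal.* Put $\rho_j=\|W^j-z^j-\mathbf 1^x\|_*$, so that $\rho_s\le\gamma$. Consider the $S$-component of $[z^j+\mathbf 1^x]_j-[z^j]_j-\mathbf 1^x$. It vanishes if $|z^j_S(x_S)|\le\sigma_j/2$, and it always has supremum norm at most one. Clipping is a contraction, so
$$\|[W^j]_j-[z^j]_j-\mathbf 1^x\|_*\le\rho_j+\pi_j .$$
Applying $M_j$ gives $\rho_{j-1}\le2(\rho_j+\pi_j)+1/k$. Consequently,
$$\rho_1\le Y_0:=2^s\Big(\gamma+\sum_{j=2}^s\pi_j\Big),\qquad\mathbb EY_0\lesssim\gamma .$$

*The value of the test.* For $a\in I_1$, let
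$$\bar z_a=\operatorname{avg}_bz^1_a(b),\qquad Q_a=\operatorname{avg}_b\exp\big(\lambda z^1_a(b)+\lambda1_{\{b=x_a\}}\big).$$
Replacing $W^1$ by $z^1+\mathbf 1^x$ changes $\log\Psi$ by at most $2\lambda p\rho_1$. Therefore
$$\frac{\log\Psi(W,x)}{\lambda p}\ge1-2Y_0-Y_1-Y_2,$$
where
$$Y_1=\big|\operatorname{avg}_a(z^1_a(x_a)-\bar z_a)\big|,\qquad Y_2=\operatorname{avg}_a\big(\lambda^{-1}\log Q_a-\bar z_a\big).$$
None of $Y_0,Y_1,Y_2$ depends on $W$, and $Y_2\ge0$ by Jensen's inequality.

Given $z^1$, the terms in $Y_1$ are independent and centred. Since $\sigma_2^2/p=\gamma/\lambda$, (5) gives $\mathbb EY_1^2\le\gamma/(\lambda p)\le\gamma$. It also gives $\mathbb E\bar z_a=0$ and
$$\mathbb EQ_a\le e^{\lambda\gamma/2}\Big(1+\frac{e^\lambda-1}k\Big).$$
By Jensen's inequality and $e^\lambda-1\le\lambda e^\lambda$, we get $\mathbb EY_2\le\gamma/2+e^\lambda/k\le2\gamma$.

Thus $\mathbb E(2Y_0+Y_1+Y_2)\lesssim\sqrt\gamma$. Choose $\gamma$ so that this expectation is at most $1/20$. Markov's inequality proves (b). ∎

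### A.3 Completing the proof

**Parameters.** Take $\gamma$ from Lemma 4, and set
$$\lambda=\frac{\gamma\Lambda}{32s^2p},\qquad k=\Big\lceil\frac2{\gamma r}\Big\rceil,\qquad w=\Big\lfloor\frac{\lambda p}{4\epsilon}\Big\rfloor,\qquad\ell=\lfloor n/w\rfloor .$$
We check (4). Since $\Lambda\ge\min\{d\log2,\,2\log d\}$, a large $d_0$ ensures $\lambda p\ge16$ and $\gamma^2p\ge1$. From $d\le2sp$ and $L\le2d$ we get $\lambda\le\gamma L/(16s)\le\gamma p/4$. With $t=n\epsilon/d^{(s+1)/2}$,
$$r^{-s}\ge\max\{1,t/\sqrt L\}\ge\tfrac12\sqrt{2+t}=\tfrac12e^{L/2}.$$
Hence $e^\lambda\le e^{L/(2s)}\le2/r\le\gamma k$.

We also have $w\ge\lambda p/(8\epsilon)\ge1$. Moreover, $w\le n$ because $dL\le2n\epsilon$. Finally,
$$\frac\ell{\sigma_s}\lesssim\frac{n\epsilon}{\sqrt{d^s\Lambda}}\le r^{-s}\le k^s .$$
We can therefore fix $\tau=\tau(s)\in(0,\gamma/20]$ such that
$$2\tau\ell\le\gamma\sigma_sk^s.\tag{6}$$
Put $\alpha=\tau/(8k)$. Then $\alpha\ge cr$ for some $c=c(s)>0$.

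**The hard data set.** Fix $x_0\in[k]^d$. For a sequence $x_{1:i}$ of $i\le\ell$ grid points, let $D(x_{1:i})$ consist of $w$ copies of each point, followed by $n-iw$ copies of $x_0$. Draw $x_1,\dots,x_\ell$ independently and uniformly from the grid, independently of $\eta$. Using the same noise at each step, put
$$y_i=\mathbb T\mu_{D(x_{1:i})}+\eta,\qquad0\le i\le\ell .$$

We will prove that, for each value of the seed, the event
$$\mathcal E=\{\eta\in A,\ \mathcal B(y_\ell)\le\alpha\}$$
has probability less than $1/4$. Averaging over the seed then gives $\mathbb P(\mathcal B(y_\ell)\le\alpha)\le1/4+\beta\le1/2$, so some realization of $D(x_{1:\ell})$ satisfies the theorem. Fix the seed, and suppose for a contradiction that $\mathbb P(\mathcal E)\ge1/4$.

**Nested error sets.** For $S\in I_1\times\dots\times I_s$, let $H_S(x_{1:i})=\sum_{j=1}^i\mathbf 1^{x_j}_S$. Define finite subsets of $\mathbb R^{k^s}$ by
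$$C_{i,S}(y)=\big\{H_S(x'_{1:i}):y-\mathbb T\mu_{D(x'_{1:i})}\in A\big\},\qquad K_{i,S}=C_{i,S}(y_i)-H_S(x_{1:i}).$$
By linearity of $\mathbb T$,
$$y_i-\mathbb T\mu_{D(x'_{1:i-1},\,x_i)}=y_{i-1}-\mathbb T\mu_{D(x'_{1:i-1})}.$$
So a sequence that is consistent at step $i-1$ remains consistent when $x_i$ is appended, and its error vector is unchanged. On the event $\eta\in A$, this gives
$$\{0\}=K_{0,S}\subset K_{1,S}\subset\dots\subset K_{\ell,S}.$$

On $\mathcal E$, property (1) shows that any two data sets consistent with $y_\ell$ are at $\mathcal U$-distance at most $2\alpha$. Probability measures $\nu,\nu'$ on the grid satisfy $W_1(\nu,\nu')\ge\|\nu-\nu'\|_1/(2k)$. Using $n/w\le2\ell$, we obtain on $\mathcal E$
$$\|v\|_1\le4k\alpha n/w\le\tau\ell\qquad\text{for all }S\text{ and }v\in K_{\ell,S}.\tag{7}$$

**A step at which the centre barely moves.** On $\mathcal E$, the numbers
$$\Delta_i=\operatorname{avg}_S\big(\operatorname{wd}(K_{i,S})-\operatorname{wd}(K_{i-1,S})\big)$$
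are nonnegative, and by (7) they sum to at most $\tau\ell$. Hence some deterministic index $i$ has $\mathbb E[1_{\mathcal E}\Delta_i]\le\tau$. For this index,
$$\mathbb P(\mathcal E,\ \Delta_i>\gamma)\le\tau/\gamma\le1/20 .$$

Define arrays
$$z_S=\operatorname{st}(K_{i-1,S}),\qquad W_S(y)=\operatorname{st}(C_{i,S}(y))-H_S(x_{1:i-1}).$$
The array $z$ is determined by $(\eta,x_{1:i-1})$, and the map $W(\cdot)$ is determined by $x_{1:i-1}$. On $\mathcal E$, Lemma 3, (6) and (7) give
$$W_S(y_i)=\operatorname{st}(K_{i,S})+\mathbf 1_S^{x_i},\qquad\|z_S\|_1\le\gamma\sigma_sk^s,\qquad\|W(y_i)-z-\mathbf 1^{x_i}\|_*\le\Delta_i .$$

Conditionally on $(\eta,x_{1:i-1})$, the point $x_i$ is uniform. So with probability at most $1/10$, $z$ satisfies the hypothesis of Lemma 4(b) and $x_i$ is one of its exceptional points. It follows that
$$\mathbb P\big(\Psi(W(y_i),x_i)\ge e^{\lambda p/2}\big)\ge\frac14-\frac1{20}-\frac1{10}=\frac1{10}.\tag{8}$$

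**Contradiction with privacy.** The point $x_i$ is independent of $W(y_{i-1})$. By Lemma 4(a) and Markov's inequality,
$$\mathbb P\big(\Psi(W(y_{i-1}),x_i)\ge e^{\lambda p/2}\big)\le e^{-\lambda p/2}.$$
For fixed $x_{1:i}$, the vectors $y_i$ and $y_{i-1}$ are distributed as the outputs on two data sets that differ in at most $w$ records. Group privacy, averaged over $x_{1:i}$, bounds the probability in (8) by
$$e^{\epsilon w}\big(e^{-\lambda p/2}+w\delta\big).$$
Now $\epsilon w\le\lambda p/4$ and $w\delta\le n\delta\le\sqrt\delta\le e^{-\lambda p/2}$. The bound is thus at most $2e^{-\lambda p/4}\le2e^{-4}<1/10$, contradicting (8). ∎

## B Proof of Theorem 2

### B.1 Proof of Lemma 2

Let $P=\{g:\langle g,u\rangle\le\epsilon\text{ for all }u\in U\}$, and define
$$V(y)=\max_{g\in P}\big(\langle g,y\rangle-\sigma^2|g|^2/2\big).$$
Since $P$ contains a ball around zero, $e^{-V}$ is integrable. Let $\eta$ have density $f\propto e^{-V}$. The definition of $P$ gives $|V(y+u)-V(y)|\le\epsilon$ for $u\in\operatorname{conv}U$, which is the required ratio bound.

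We have $V(y)\le|y|^2/(2\sigma^2)$, with equality on $\sigma^2P$. Thus $f$ is at most the Gaussian density on $\sigma^2P$, and the total variation distance is at most $\mathbb P(\eta\notin\sigma^2P)$.

The gradient $\nabla V(y)$ is the Euclidean projection of $y/\sigma^2$ onto $P$, so it is $\sigma^{-2}$-Lipschitz. For every $\theta$,
$$V(y-\theta)\le V(y)-\langle\theta,\nabla V(y)\rangle+|\theta|^2/(2\sigma^2).$$
Negating, exponentiating and integrating over $y$ gives
$$\mathbb Ee^{\langle\theta,\nabla V(\eta)\rangle}\le e^{|\theta|^2/(2\sigma^2)}.$$
If $\eta\notin\sigma^2P$, then $\nabla V(\eta)$ lies on the boundary of $P$, so $\langle\nabla V(\eta),u\rangle=\epsilon$ for some $u\in U$. By Chernoff's bound and a union bound, this has probability at most $|U|e^{-\epsilon^2\sigma^2/(2\Delta^2)}=\beta'$. ∎

### B.2 Analysis of the instantiation

The assumptions imply $r<1$, so $r^s=\sqrt{d^s\Lambda}/(n\epsilon)$. Choose $k=2^J\in[2/r,4/r)$.

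**Proxy utility loss.** The function $\mathcal G$ is a norm of $v-v'$. To check that it dominates $\mathcal U$, let $x^{(j)}$ be the centre of the level-$j$ dyadic cube containing $x\in T_{k,s}$. For a $1$-Lipschitz function $g$,
$$g(x)=g(x^{(0)})+\sum_{j=1}^J\big(g(x^{(j)})-g(x^{(j-1)})\big).$$
The first term is constant. The $j$-th summand depends only on the level-$j$ cube and is bounded by $2^{-j}$. Integrating against a difference of marginals gives $\mathcal U(\mathbb T^{-1}v,\mathbb T^{-1}v')\le\mathcal G(v,v')$. Also $\omega\le1/(2k)$, because the marginals of $\mathbb T^{-1}\mathbb T\mu$ are those of $\mu$ rounded to the grid.

**Privacy.** Replacing one record changes $\mathbb T\mu_D$ by an element of a symmetric set of at most $k^{2d}$ vectors, each of norm at most $3d^{s/2}/n$.

If $\Lambda=dL$, then $\log k\lesssim L$, and we use Lemma 2 with $\beta'=e^{-2d}$. Otherwise $\Lambda=\log(1/\delta)$, and we use the Gaussian mechanism, whose standard deviation is $O(\sqrt{\log(1/\delta)}/\epsilon)$ times the Euclidean sensitivity [DR14, Theorem A.1]. In both cases, the release is private and $\eta$ is within total variation distance $e^{-2d}$ of $\xi\sim N(0,\sigma^2I)$, where $\sigma\lesssim r^s$.

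**Certificate and loss.** For each $S$, the sum defining $\mathcal G(0,\xi)$ has mean at most
$$\sigma\sqrt k\sum_{j\le J}2^{j(s-3/2)}\lesssim\sigma k^{s-1}.$$
Its Euclidean Lipschitz constant is
$$\Big(k\sum_{j\le J}2^{j(s-3)}\Big)^{1/2}\le k^{(s-1)/2}\le k^{s-3/2}.$$
Gaussian concentration and a union bound over $S$ show that, with probability at least $1-\beta/2$,
$$\mathcal G(0,\xi)\lesssim\sigma k^{s-1}\Big(1+\sqrt{\log(d/\beta)/k}\Big)\lesssim r .$$
The same argument gives $\mathbb E\,\mathcal G(0,\xi)\lesssim r$. Since $e^{-2d}\le\beta/2$, we have $q\lesssim r$.

By Lemma 1, $\mathcal B\le\omega+2q\lesssim r$ with probability at least $1-\beta$. The loss never exceeds one, so its expectation is at most $\omega+2\,\mathbb E\,\mathcal G(0,\xi)+e^{-2d}$. This is $\lesssim r$ because $r\ge e^{-d}$. ∎

## C Proof of Theorem 3

Set
$$t=d^{a-10/7}\le d^{1/14},\qquad k=\lfloor t^{1/14}\rfloor,\qquad h=\lceil d^{6/7}\rceil,\qquad N=dk .$$
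In this appendix, $\lessapprox$ hides constants and powers of $\log d$.

Round each record to $[k]^d$, and let $\psi(x)\in\{0,1\}^N$ concatenate the indicator vectors of its $d$ coordinates. The matrix
$$\Sigma=\operatorname{avg}_{x\in D}\psi(x)\psi(x)^\top$$
is positive semidefinite, has trace $d$ and has entries in $[0,1]$. Its off-diagonal $k\times k$ blocks are the discretized two-dimensional marginals.

It suffices to estimate all entries of $\Sigma$ within $k^{-3}$, with failure probability $O(1/d)$. The grid measure whose matrix is closest to the estimate in maximum norm then has each discretized marginal correct to total variation $1/k$. Its expected loss is at most $2/k+O(1/d)$, as required.

**The release.** The seed consists of independent matrices $R_1,R_1',R_2,R_2'\in\mathbb R^{h\times N}$ with i.i.d. $N(0,1/h)$ entries. Let $\Pi$ be the projection onto the Euclidean ball of radius $2\sqrt d$. We release
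$$Z_0=\Sigma+\eta_0,\qquad Z_i=\operatorname{avg}_{x\in D}\Pi(R_i\psi(x))\,\Pi(R_i'\psi(x))^\top+\eta_i\quad(i=1,2).$$
The three noises are independent and come from Lemma 2, with privacy parameter $1/3$ and $\beta'=1/d$.

For $Z_0$, there are at most $k^{2d}$ possible changes, each of norm at most $2d/n$. The noise scale is thus $\sigma_0\lessapprox d^{3/2}/n$.

For $Z_1$ and $Z_2$, take a $1/2$-net $\mathcal N$ of the unit sphere of $\mathbb R^h$ with $|\mathcal N|\le5^h$. The unit ball lies in $2\operatorname{conv}\mathcal N$, so every possible change lies in
$$\operatorname{conv}\{\pm32d\,uv^\top/n:u,v\in\mathcal N\}.$$
The noise scale is thus $\sigma_1\lesssim d\sqrt h/n\lesssim1/t$. By composition, the release is $1$-DP for every seed.

The map $\Pi$ alters one of the projected records with probability at most $4ne^{-h/2}$. At a cost of $O(1/d)$ in failure probability, we may therefore analyse the model in which $\Pi$ is omitted and all noises are Gaussian.

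**A first estimate.** Let $\Sigma_0$ be the Euclidean projection of $Z_0$ onto $\operatorname{conv}\{\psi(x)\psi(x)^\top\}$, and put $E_0=\Sigma-\Sigma_0$. With probability at least $1-1/d$,
$$\|E_0\|_F^2\le\langle\eta_0,\Sigma_0-\Sigma\rangle\le2\max_x|\langle\eta_0,\psi(x)\psi(x)^\top\rangle|\lessapprox\sigma_0d^{3/2}\lessapprox F^2,$$
where $F=d^{11/14}t^{-1/2}$.

**Refining an estimate.** Let $\Gamma$ be a symmetric matrix independent of the $i$-th sketch, and let $E=\Sigma-\Gamma$. Define
$$\Gamma^+=\Gamma+R_i^\top\big(Z_i-R_i\Gamma R_i'^\top\big)R_i'.$$
Fix unit vectors $u,v$, also independent of that sketch. Write $R_i^\top R_iu=u+\zeta$ and $R_i'^\top R_i'v=v+\zeta'$. The vectors $\zeta,\zeta'$ are independent and centred, with covariance at most $2I/h$. We have
$$u^\top(\Gamma^+-\Sigma)v=\zeta^\top Ev+u^\top E\zeta'+\zeta^\top E\zeta'+(R_iu)^\top\eta_i(R_i'v).$$
The second moment of this expression is at most
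$$\frac{2(|Eu|^2+|Ev|^2)}h+\frac{4\|E\|_F^2}{h^2}+\sigma_1^2 .$$
The expression is a polynomial of degree at most four in Gaussian variables. By Gaussian hypercontractivity, its $L^p$-norm is at most $(p-1)^2$ times its $L^2$-norm. Taking $p=10\log d$ shows that, with probability at least $1-d^{-10}$,
$$|u^\top(\Gamma^+-\Sigma)v|^2\lessapprox\frac{|Eu|^2+|Ev|^2}h+\frac{\|E\|_F^2}{h^2}+\frac1{t^2}.\tag{9}$$
We use (9) for at most $2N^2$ pairs, so we may assume that it holds each time.

**Making every column of the error small.** Put $\theta=h\sqrt{k/t}$. Then $F\le\theta\le h$ and $NF^2/h\le\theta^2$. Let $v_1,\dots,v_\rho$ be orthonormal eigenvectors spanning the eigenspaces of $\Sigma_0$ with eigenvalue at least $\theta$. Let $P$ project onto their span. Since $\theta P\preceq\Sigma_0$,
$$\rho\le d/\theta\le d^{5/28},\qquad|Pe_b|^2\le1/\theta\quad\text{for every standard basis vector }e_b .$$

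Refine $\Sigma_0$ with the first sketch, and set
$$H=(\Sigma_0^+-\Sigma_0)P,\qquad X=E_0P-H=(\Sigma-\Sigma_0^+)P .$$
Apply (9) to the pairs $(e_b,v_j)$ and sum over $j$. Since $|E_0e_b|^2\le N$ and $\sum_j|E_0v_j|^2\le\|E_0\|_F^2$,
$$|X^\top e_b|^2\lessapprox\frac{F^2}h+\rho\Big(\frac Nh+\frac{F^2}{h^2}+\frac1{t^2}\Big)\lesssim\frac{F^2}h .$$
For the last step, the term containing $\rho$ is $O(d^{1/2})$, while $F^2/h\gtrsim d^{9/14}$. It follows that $|X^\top e_b|\lessapprox\sqrt\theta$ and that $\|X\|_F,\|H\|_F\lessapprox\theta$.

Let $\Sigma_1=\Sigma_0+H+H^\top$ and $E_1=\Sigma-\Sigma_1$. Then $\|E_1\|_F\lessapprox\theta$, and
$$E_1e_b=(I-P)E_0e_b+X^\top e_b-HPe_b .$$
The last two terms have norm $\lessapprox\sqrt\theta$. For the first, both matrices $\Gamma\in\{\Sigma,\Sigma_0\}$ are positive semidefinite, so
$$|(I-P)\Gamma e_b|^2\le\|(I-P)\Gamma(I-P)\|_{\mathrm{op}}\,\Gamma_{bb}\le\theta+\|E_0\|_F\lessapprox\theta .$$
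Hence $|E_1e_b|\lessapprox\sqrt\theta$ for every $b$.

**The final estimate.** The matrix $\Sigma_1$ is independent of the second sketch. Refine it with that sketch, and apply (9) to all pairs of basis vectors. Every entry of $\Sigma_1^+-\Sigma$ has absolute value
$$\lessapprox\sqrt{\theta/h}+\theta/h+1/t\lesssim(k/t)^{1/4}\le k^{-13/4}.$$
Since $k$ grows as a positive power of $d$, all entries are within $k^{-3}$ for large $d$. ∎
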